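# A Separation Principle for Bayesian Sequential Joint Detection and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Detection and estimation are designed jointly because combining an optimal test with optimal estimators is not optimal. We determine how much such a combination loses when the expected run-length is minimized under constraints on the error probabilities and the mean square errors. If a sequential test and sequential estimators are optimized independently and run until all have stopped, the expected run-length is asymptotically at most $9/8$ times the joint optimum. This constant is sharp. With $k$ estimation constraints per hypothesis, the sharp constant is $1+k/8$ for $k\le4$ and $(1+\sqrt k)/2$ for $k\ge4$. If the estimator takes over after the test and its coefficients are recalibrated, the ratio tends to one. Both results allow the tolerance levels to vanish at arbitrary relative rates and need no indifference zone. A finite-sample inequality further gives conditions under which the second scheme loses only a bounded number of samples. Examples show that separation can fail for nested hypotheses and for fixed error probabilities.

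**Subject Classifications:** 62L10; 62L12; 62L15; 62C10.

## 1. Introduction

Many inference tasks call for a choice between models together with an estimate of the parameters of the chosen model. A radar receiver has to declare a target and locate it, and a cognitive radio has to notice a primary user and measure its channel. The joint treatment of such tasks goes back to Middleton and Esposito (1968). Its standard justification is that an optimal detector followed by an optimal estimator need not be optimal as a whole (Moustakides et al., 2012). A recent survey is given by Reinhard and Zoubir (2026).

Each task on its own has a mature sequential theory. For testing, it starts with Wald (1947) and covers composite hypotheses with an indifference zone (Lorden, 1967) and without one (Lai, 1988). For Bayesian estimation, Bickel and Yahav (1968) showed that a myopic stopping rule is asymptotically optimal.

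Yılmaz et al. (2016) derived jointly optimal schemes among the stopping times that are adapted to a sequence of observation matrices. Their detector and estimators are coupled, so that a separate treatment is strictly suboptimal.

Reinhard et al. (2018) admitted all stopping times up to a horizon. They minimized the expected run-length under individual constraints on the error probabilities and the mean square errors (MSEs), and obtained a Bellman equation whose four coefficients solve a linear program. They mention the option of running a test and two estimators in parallel, but do not analyze it. Their framework was extended to multiple hypotheses in Reinhard et al. (2022).

The closest asymptotic result is due to Reinhard et al. (2024), who apply the rule of Bickel and Yahav to the joint cost function. All coefficients are still tuned jointly. The underlying limit theorem keeps their ratios fixed, so that the detection costs drop out.

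To our knowledge, no earlier work bounds the number of samples that the joint design saves. This work gives three such bounds.

- The parallel scheme needs asymptotically at most $9/8$ times the optimal run-length, and this cannot be improved (Theorems 5.2 and 7.1).
- A cascade of a test and a recalibrated estimator is asymptotically optimal, even if the estimator uses the myopic rule (Theorem 5.1).
- The loss of the cascade obeys a finite-sample bound in terms of single-task quantities (Theorem 3.1).

The main obstacle is that, without an indifference zone, no general description of the optimal test is available, and its run-length can be sensitive to constant factors in the error probabilities. We avoid describing it. Instead, it is compared with the joint scheme by an exchange argument that keeps the error probabilities within their original levels.

Section 2 defines the problem and the separate schemes. Section 3 reduces their analysis to a comparison of two tests. Section 4 derives properties of the single-task procedures, which lead to the asymptotic results in Section 5. A discussion and examples follow. Longer proofs are in the appendices.

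## 2. Problem Statement

Consider hypotheses $\mathrm H_0,\dots,\mathrm H_{M-1}$ with prior probabilities $p_i>0$. Under $\mathrm H_i$, the parameter $\Theta$ is drawn from a known prior on $\Lambda_i$, where the sets $\Lambda_i$ are disjoint. Given $\Theta=\theta$, the observations $X_1,X_2,\dots$ are iid with law $P_\theta$ on a Polish space.

Each hypothesis has its own finite set $J_i$ of estimation tasks. Task $j\in J_i$ is to estimate a square-integrable, possibly vector-valued function $\Theta_j$ of $\Theta$. Let
$$I=\{i:J_i\neq\emptyset\},\qquad k=\max_i|J_i|\ge1 .$$
The setting of Reinhard et al. (2018) is $M=2$ and $k=1$.

Informally, the question is: *how many samples are wasted if the test and the estimators are designed one at a time?*

### 2.1. Assumptions and Notation

We write $P_i$ and $\mathbf E_i$ for conditioning on $\mathrm H_i$. The $\sigma$-algebra $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and by independent random numbers, of which more may be added whenever needed. Hence, all schemes may be randomized.

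For $j\in J_i$, let $V_{j,n}$ be the trace of the posterior covariance of $\Theta_j$ given $\mathcal F_n$ and $\mathrm H_i$, and let
$$g_{j,n}=P(\mathrm H_i\mid\mathcal F_n)\,V_{j,n}/p_i .$$
These sequences are non-negative supermartingales under $P_i$ and $P$, respectively.

We use the following assumptions.

1. For every $i$, $P(\mathrm H_i\mid\mathcal F_n)\to1$ holds $P_i$-almost surely.
2. For $j\in J_i$ and $n\ge1$, some estimator of $\Theta_j$ based on $n$ observations has MSE at most $v(\theta)/n$ at every $\theta\in\Lambda_i$, where $0<\bar v_i:=\mathbf E_i[v(\Theta)]<\infty$.
3. For $j\in J_i$, $nV_{j,n}\to\sigma_j^2(\Theta)\in(0,\infty)$ holds $P_i$-almost surely.
4. For $i\in I$, the law $P_\Theta$ lies $P_i$-almost surely outside the weak closure of $\{P_\theta:\theta\notin\Lambda_i\}$.

Assumption 3 is the usual behavior of the posterior variance in regular models, where $\sigma_j^2$ is determined by the inverse Fisher information (Bickel and Yahav, 1969). By Fatou's lemma, $\mathbf E_i[\sigma_j^2]\le\bar v_i$. Assumption 4 allows the hypotheses to share a boundary, and it places no condition on hypotheses without an estimation task.

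Applying the estimator of Assumption 2 to fresh observations shows that, for every finite stopping time $\tau$, every $F\in\mathcal F_\tau$ and $j\in J_i$,
$$\mathbf E[\mathbf 1_F\,g_{j,\tau+n}]=\mathbf E_i[\mathbf 1_FV_{j,\tau+n}]\le\mathbf E_i[\mathbf 1_F\,v(\Theta)]/n. \tag{2.1}$$
We also use the function
$$\omega_i(u)=\sup\{\mathbf E_i[\mathbf 1_Fv(\Theta)]/\bar v_i:\ P_i(F)\le u\},\qquad u\in[0,1].$$
It tends to zero with $u$. It satisfies $\omega_i(u)\ge u$, with equality if $v$ is constant.

### 2.2. Formal Problem Definition

The posterior mean is the best estimator at every stopping time. A policy is therefore specified by a stopping time $\tau$ and an $\mathcal F_\tau$-measurable decision $\delta$.

**Problem 1.** Given levels $\alpha_i\in(0,1)$ and $\kappa_j>0$, find $T^\star=\inf\mathbf E[\tau]$ subject to
$$P_i(\delta\ne i)\le\alpha_i\quad\text{for all }i, \tag{2.2}$$
$$\mathbf E_i[\mathbf 1_{\{\delta=i\}}V_{j,\tau}]\le\kappa_j\quad\text{for all }i\text{ and }j\in J_i. \tag{2.3}$$

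No horizon is imposed. Every upper bound in terms of $T^\star$ thus also holds relative to the truncated optimal schemes of Reinhard et al. (2018).

Let $\alpha_{\max}$ and $\alpha_{\min}$ be the largest and smallest $\alpha_i$, and put
$$n_i=\Big\lceil 2\bar v_i\big/\min_{j\in J_i}\kappa_j\Big\rceil,\qquad i\in I.$$

#### Detection

The infimum of $\mathbf E[\tau]$ under (2.2) alone is denoted by $T_{\mathrm D}(\alpha)$. Throughout, $(\tau_{\mathrm D},\delta_{\mathrm D})$ is a test that satisfies (2.2) and has finite expected run-length.

#### Estimation

For $j\in J_i$, the infimum of $\mathbf E[\tau]$ under the single constraint $\mathbf E_i[V_{j,\tau}]\le\kappa_j$ is denoted by $T_j$. Throughout, $\tau_j$ is a stopping time that satisfies this constraint.

Unless stated otherwise, limits refer to a fixed model and an arbitrary sequence of levels along which all $\alpha_i$ and $\kappa_j$ tend to zero. The test is *asymptotically optimal* if $\mathbf E[\tau_{\mathrm D}]\le(1+o(1))T_{\mathrm D}(\alpha)$, and likewise for $\tau_j$.

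### 2.3. Separately Designed Schemes

The *parallel scheme* announces $\delta_{\mathrm D}$ once all components have stopped. It is always feasible, and its expected run-length is
$$T_{\mathrm{par}}=\mathbf E\big[\max\{\tau_{\mathrm D},\max_j\tau_j\}\big].$$

The *cascade* first runs the test and never revises its decision. If $\delta_{\mathrm D}\notin I$, it stops. If $\delta_{\mathrm D}=i\in I$, it continues with the Bayes rule of a pure estimation problem. For coefficients $C\in[0,\infty)^{J_i}$, let
$$g_n^C=\sum_{j\in J_i}C_jg_{j,n},\qquad \rho_n^C=\operatorname*{ess\,inf}_{\tau\ge n}\mathbf E[\tau-n+g^C_\tau\mid\mathcal F_n].$$
The cascade stops at
$$\inf\{n\ge\tau_{\mathrm D}:\rho_n^C=g_n^C\}. \tag{2.4}$$
The *myopic cascade* stops instead at
$$\inf\{n\ge\tau_{\mathrm D}:g_n^C\le n\}. \tag{2.5}$$

In both cases, $C$ may be drawn at random from finitely many values. For the given test, $T_{\mathrm{cas}}$ and $T_{\mathrm{myo}}$ denote the infima of the expected run-length over the choices that satisfy (2.3). For $k=1$, this calibration involves one scalar per hypothesis.

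## 3. Reduction to a Comparison of Two Tests

Let $T^\circ$ be the infimum of $\mathbf E[\tau]$ over all feasible policies with $\tau\ge\tau_{\mathrm D}$ and $\delta=\delta_{\mathrm D}$.

**Lemma 3.1.** *Under Assumptions 1 and 2, $T_{\mathrm{cas}}=T^\circ$. Under Assumptions 1–3, $T_{\mathrm{myo}}\le T^\circ+o(\sum_{i\in I}n_i)$.*

The proof is deferred to Appendix A. By this lemma, it suffices to construct any good continuation of the test. We borrow one from a competitor.

Let $(\tau_{\mathrm J},\delta_{\mathrm J})$ be feasible for Problem 1 with $\mathbf E[\tau_{\mathrm J}]<\infty$, and let $L\in\mathbb N\cup\{\infty\}$. Define
$$W=(\tau_{\mathrm J}-\tau_{\mathrm D})^+,\qquad \nu=\tau_{\mathrm D}+\mathbf 1_{\{\delta_{\mathrm D}\in I\}}\min\{W,L\},$$
$$G_i=\{\delta_{\mathrm D}=\delta_{\mathrm J}=i,\ W\le L\},\qquad B_i=\{\delta_{\mathrm D}=i\}\setminus G_i,\qquad i\in I.$$
The stopping time $\nu$ waits at most $L$ samples for the competitor. Both $G_i$ and $B_i$ belong to $\mathcal F_\nu$, and $\tau_{\mathrm J}\le\nu$ on $G_i$.

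On the event $\{\delta_{\mathrm D}=i\ne\delta_{\mathrm J}\}$, the competitor errs if $\mathrm H_i$ is true and the test errs otherwise. Hence,
$$P(B_i)\le\alpha_{\max}+P(W>L). \tag{3.1}$$

**Lemma 3.2.** *Under Assumptions 1 and 2,*
$$T^\circ\le\mathbf E[\nu]+\sum_{i\in I}n_i\big\{P(B_i)+\omega_i(P_i(B_i))\big\}.$$

*Proof.* Put $q_i=\mathbf E_i[\mathbf 1_{B_i}v(\Theta)]/\bar v_i$. On $\{\delta_{\mathrm D}=i\}$, sample until $\nu$ and toss an independent coin with success probability $q_i$. Take $n_i$ further samples if the coin succeeds or $B_i$ occurs.

On $G_i$, the competitor's estimates are available at time $\nu$, so $\mathbf E_i[\mathbf 1_{G_i}V_{j,\nu}]\le\kappa_j$. By (2.1), the left-hand side of (2.3) is at most
$$(1-q_i)\Big(\kappa_j+\frac{q_i\bar v_i}{n_i}\Big)+\frac{q_i\bar v_i}{n_i}\le\kappa_j,$$
because $\bar v_i/n_i\le\kappa_j/2$. The further samples are taken with probability at most $P(B_i)+q_i$. ∎

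This already gives a bound that is valid at all levels.

**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$T_{\mathrm{cas}}\le T^\star+\mathbf E[\tau_{\mathrm D}]-T_{\mathrm D}(2\alpha)+2\sum_{i\in I}\omega_i(\alpha_{\max})\,n_i .$$

*Proof.* Consider the test that stops at $\min\{\tau_{\mathrm D},\tau_{\mathrm J}\}$ and adopts the decision that is available first. Its error probabilities are at most $2\alpha_i$. With $L=\infty$, it follows that
$$\mathbf E[\nu]\le\mathbf E[\tau_{\mathrm J}]+\mathbf E[\tau_{\mathrm D}]-\mathbf E[\min\{\tau_{\mathrm D},\tau_{\mathrm J}\}]\le\mathbf E[\tau_{\mathrm J}]+\mathbf E[\tau_{\mathrm D}]-T_{\mathrm D}(2\alpha).$$
Both $P(B_i)$ and $P_i(B_i)$ are at most $\alpha_{\max}$. Apply Lemma 3.2, take the infimum over competitors, and use Lemma 3.1. ∎

For an optimal test, the middle difference is the cost of halving the error probabilities. An indifference zone gives an explicit bound on this cost.

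**Corollary 3.1.** *Suppose in addition that some test based on $b$ observations errs with probability at most $1/4$ at every parameter value. Then*
$$T_{\mathrm{cas}}-T^\star\le\mathbf E[\tau_{\mathrm D}]-T_{\mathrm D}(\alpha)+2b+4b\,\alpha_{\max}\Big\lceil\log_3\frac{3M}{\alpha_{\min}}\Big\rceil+2\sum_{i\in I}\omega_i(\alpha_{\max})\,n_i .$$

The proof is in Appendix B. For example, let the test be optimal, let $v$ be bounded, and let all $\alpha_i$ equal a common value of order $O(\min_j\kappa_j)$. Then $T_{\mathrm{cas}}=T^\star+O(1)$, however fast the error probabilities vanish.

## 4. Properties of the Single-Task Procedures

If the hypotheses touch, $T_{\mathrm D}(\alpha)$ can grow like a power of $1/\alpha$, and doubling the error probabilities is no longer harmless. We therefore need to merge two tests without exceeding their levels.

The tool is a Bernoulli factory (Keane and O'Brien, 1994). We use the following case of Holtz et al. (2011, Theorem 8, with smoothness exponent $5/2$).

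> If $f:[0,1]\to(0,1)$ is infinitely differentiable, there is a randomized algorithm that tosses a coin of unknown bias $p$ and succeeds with probability exactly $f(p)$. The probability that it needs more than $n$ tosses is $O(n^{-5/4})$, uniformly in $p\in[0,1]$.

In particular, the expected number of tosses is bounded in $p$.

**Lemma 4.1.** *Let Assumption 4 hold and let $\varepsilon\in(0,1/2)$. There are a constant $c_\varepsilon<\infty$ and, for every $i$, a sequential procedure that confirms $\mathrm H_i$ with probability $\beta_i(\theta)$, such that:*

- *its expected sample size is at most $c_\varepsilon$ at every $\theta$;*
- *$\beta_i(\theta)=\varepsilon$ for $\theta\notin\Lambda_i$, and $\beta_i(\theta)\ge\varepsilon$ for $\theta\in\Lambda_i$;*
- *$\mathbf E_i[1-\beta_i(\Theta)]\le2\varepsilon$ if $i\in I$.*

*Proof.* For $i\notin I$, toss a coin with bias $\varepsilon$.

For $i\in I$, we start from a classical distance test (Hoeffding and Wolfowitz, 1958; see also Ramdas, 2026). Weak convergence is metrized by
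$$d(P,Q)=\sum_{t\ge1}2^{-t}\Big|\int h_t\,\mathrm d(P-Q)\Big|$$
for suitable continuous functions with $|h_t|\le1$. The empirical law $\hat P_b$ of $b$ observations satisfies $\mathbf E_\theta[d(\hat P_b,P_\theta)]\le b^{-1/2}$.

Let $\mathcal Q=\{P_\theta:\theta\notin\Lambda_i\}$. Choose $r>0$ with $P_i(d(P_\Theta,\mathcal Q)>2r)\ge1-\varepsilon$, and choose $b\ge16/r^2$. By Markov's inequality, the event $\{d(\hat P_b,\mathcal Q)>r\}$ has probability at most $1/4$ if $\theta\notin\Lambda_i$. It has probability at least $3/4$ if $d(P_\theta,\mathcal Q)>2r$.

Evaluate this event on successive blocks of $b$ observations and feed the outcomes to the factory. Use a smooth $f$ with values in $[\varepsilon,1-\varepsilon]$ that equals $\varepsilon$ on $[0,1/4]$ and $1-\varepsilon$ on $[3/4,1]$. ∎

The next theorem is the exchange argument. It shows that running an optimal test and then waiting for the competitor costs little more than the competitor alone.

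**Theorem 4.1.** *Under Assumption 4, for all levels, all finite $L$ and all $\varepsilon\in(0,1/2)$,*
$$\mathbf E[\nu]\le\mathbf E[\tau_{\mathrm J}]+\big(\mathbf E[\tau_{\mathrm D}]-T_{\mathrm D}(\alpha)\big)+\varepsilon\,\mathbf E[\tau_{\mathrm D}]+c_\varepsilon+(2\varepsilon+\alpha_{\max})L .$$

*Proof.* We construct a hybrid test that reads from two streams of observations, which are independent given $\Theta$. It can be implemented on a single stream by passing each new observation to the stream that requests it. Since the observations are conditionally iid, this does not change its law.

Run both given tests on the first stream until one of them stops.

- If $\tau_{\mathrm J}\le\tau_{\mathrm D}$, stop and announce $\delta_{\mathrm J}$ with probability $1-\varepsilon$. Otherwise continue until $\tau_{\mathrm D}$ and announce $\delta_{\mathrm D}$.
- If $\tau_{\mathrm D}<\tau_{\mathrm J}$, run the procedure of Lemma 4.1 for hypothesis $\delta_{\mathrm D}$ on the second stream. If it confirms, stop and announce $\delta_{\mathrm D}$. Otherwise resume the first stream until $\tau_{\mathrm J}$ and announce $\delta_{\mathrm J}$.

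Condition on $\Theta\in\Lambda_i$, on the first stream and on the random numbers of the two given tests. The hybrid adopts $\delta_{\mathrm D}$ with probability exactly $\varepsilon$ if $\delta_{\mathrm D}\ne i$, and with probability at least $\varepsilon$ if $\delta_{\mathrm D}=i$. Its conditional error probability is therefore at most
$$\varepsilon\mathbf 1_{\{\delta_{\mathrm D}\ne i\}}+(1-\varepsilon)\mathbf 1_{\{\delta_{\mathrm J}\ne i\}}.$$
Hence, the hybrid satisfies (2.2). With $\beta=\beta_{\delta_{\mathrm D}}(\Theta)$, counting its samples gives
$$T_{\mathrm D}(\alpha)\le\mathbf E[\tau_{\mathrm J}]+\varepsilon\,\mathbf E[\tau_{\mathrm D}]+c_\varepsilon-\mathbf E[\beta W]. \tag{4.1}$$

On the other hand,
$$\nu-\tau_{\mathrm D}\le\beta W+L(1-\beta)\mathbf 1_{\{\delta_{\mathrm D}\in I\}}.$$
Splitting according to whether $\delta_{\mathrm D}$ is correct shows that the last term has expectation at most $(2\varepsilon+\alpha_{\max})L$. Together with (4.1), this proves the claim. ∎

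We now turn to the estimators. For $j\in J_i$, define
$$m_j=\mathbf 1_{\mathrm H_i}\,\sigma_j(\Theta)\,\mathbf E_i[\sigma_j(\Theta)]/\kappa_j .$$
The following lemma is a stability version of the result of Bickel and Yahav (1968). The index $j$ is dropped.

**Lemma 4.2.** *Let Assumptions 1–3 hold and let $\kappa\to0$. Let $\tau$ be finite stopping times and $G$ events such that $P_i(G)\to1$ and $\mathbf E_i[\mathbf 1_GV_\tau]\le\kappa$.*

*(a) For any numbers $l\to\infty$, there are random variables $0\le m'\le m\mathbf 1_G$ with*
$$\mathbf E_i[m-m']=o(1/\kappa),\qquad\mathbf E_i\Big[\frac{m'^2}{\tau+l}\Big]\le\mathbf E_i[m].$$

*(b) It holds that $\mathbf E_i[\tau]\ge\mathbf E_i[m]-o(1/\kappa)$. If $\mathbf E[\tau]\le\mathbf E[m]+o(1/\kappa)$, then $\mathbf E|\tau-m|=o(1/\kappa)$.*

*(c) The optimal value of the estimation problem satisfies $T_j\le\mathbf E[m]+o(1/\kappa)$.*

The proof is in Appendix C.

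## 5. The Price of Separation

**Theorem 5.1.** *Let Assumptions 1–4 hold and let the test be asymptotically optimal. Then*
$$T_{\mathrm{cas}}/T^\star\to1\qquad\text{and}\qquad T_{\mathrm{myo}}/T^\star\to1 .$$

*Proof.* Choose a competitor with $\mathbf E[\tau_{\mathrm J}]\le T^\star+1$. Lemma 4.2(b) with $G=\{\delta_{\mathrm J}=i\}$ gives
$$1/\kappa_j=O(T^\star),\qquad n_i=O(T^\star),\qquad T^\star\to\infty. \tag{5.1}$$

Let $\varepsilon\to0$ so slowly that $c_\varepsilon=o(T^\star)$ and $\alpha_{\max}\le\varepsilon$, and put $L=\lceil T^\star/\sqrt\varepsilon\rceil$. Since $T_{\mathrm D}(\alpha)\le T^\star$, Theorem 4.1 yields
$$\mathbf E[\nu]\le(1+o(1))\,T^\star. \tag{5.2}$$
Moreover, $P(W>L)\le\mathbf E[\tau_{\mathrm J}]/L\to0$. By (3.1),
$$P(B_i)\to0,\qquad P_i(G_i)\to1. \tag{5.3}$$

Lemma 3.2 now gives $T^\circ\le(1+o(1))T^\star$, and Lemma 3.1 transfers this bound to both cascades. The reverse inequalities hold because the cascades are feasible. ∎

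The parallel scheme has no calibration step. Its worst-case loss is given by the constant
$$\gamma_k=\begin{cases}1+k/8,&k\le4,\\[2pt] (1+\sqrt k)/2,&k\ge4.\end{cases}$$

**Theorem 5.2.** *Let Assumptions 1–4 hold, and let the test and all $\tau_j$ be asymptotically optimal. Then*
$$\limsup\,T_{\mathrm{par}}/T^\star\le\gamma_k .$$
*For one MSE constraint per hypothesis, the bound is $9/8$.*

*Proof.* Keep the competitor and $L$ from the preceding proof. Put $l=\sqrt{T^\star}$ and $u=\nu+l$, so that $\mathbf E[u]\le(1+o(1))T^\star$ by (5.2).

For $j\in J_i$, apply Lemma 4.2(a) to $\tau_{\mathrm J}$ and $G_i$, which is possible by (2.3) and (5.3). Since $\tau_{\mathrm J}+l\le u$ on $G_i$, the resulting variables satisfy $\mathbf E_i[m_j'^2/u]\le\mathbf E_i[m_j]$. Expanding the square and using (5.1) gives
$$\mathbf E_i\Big[\frac{(m_j'-u/2)^2}{u}\Big]\le\mathbf E_i[m_j-m_j']+\frac{\mathbf E_i[u]}4=\frac{\mathbf E_i[u]}4+o(T^\star). \tag{5.4}$$

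By Lemma 4.2(b) and (c), $\mathbf E|\tau_j-m_j|=o(T^\star)$. As $\tau_{\mathrm D}\le u$,
$$T_{\mathrm{par}}\le\mathbf E\big[\max\{u,\max_jm_j'\}\big]+o(T^\star). \tag{5.5}$$

We bound the maximum by a quadratic, in the manner of Scarf (1958). Let $s=\max\{2,\sqrt k\}$. For real numbers $y_j$ and $z=(\sum_j(y_j-\tfrac12)^2)^{1/2}$,
$$\max\{1,\max_jy_j\}\le\max\{1,\tfrac12+z\}\le\frac12+\frac s4+\frac{z^2}s .$$
Under $\mathrm H_i$, only the variables $m_j'$ with $j\in J_i$ can be non-zero. Set $y_j=m_j'/u$ for these indices, multiply by $u$ and use (5.4) to obtain
$$\mathbf E_i\big[\max\{u,\max_jm_j'\}\big]\le\Big(\frac12+\frac s4+\frac k{4s}\Big)\mathbf E_i[u]+o(T^\star).$$
The factor in parentheses equals $\gamma_k$. Averaging over $i$ and inserting the result in (5.5) completes the proof. ∎

## 6. Discussion

The results identify three sources for the gain of a joint design.

The first is recalibration. Samples forced by the test make some estimates more accurate than planned, so the estimator can stop earlier elsewhere. For $k=1$, this saves asymptotically at most one ninth of the samples, and the cascade recovers all of it.

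The second is the adaptation of the test to the estimation task. It is negligible to first order by Theorem 5.1, and Theorem 3.1 bounds it by the cost of halving the error probabilities.

The third is the option of deciding wrongly on purpose when a parameter is hard to estimate. Reinhard et al. (2018) observed this as an extra stopping region in their variance example. It is accounted for by the events $B_i$ and the last term of Theorem 3.1.

For the design of a scheme, Theorem 5.1 means that every asymptotically optimal test becomes an asymptotically optimal joint scheme once the explicit rule (2.5) is appended. No joint Bellman equation has to be solved. The Bernoulli factory appears only in the proof.

Theorems 5.1 and 5.2 do not provide a rate of convergence. At moderate levels only the bounds of Section 3 apply, and the exact joint design may still be noticeably better.

## 7. Examples

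### 7.1. Shift-in-Mean Test

The first example of Reinhard et al. (2018) has Gaussian observations with variance $4$. The mean follows a Gamma prior under $\mathrm H_1$ and the mirrored prior under $\mathrm H_0$. Assumptions 2 and 3 hold with $v=\sigma_j^2=4$. Assumptions 1 and 4 hold because the mean is almost surely non-zero. Theorems 5.1 and 5.2 thus apply, although the hypotheses touch.

### 7.2. Shift-in-Variance Test

In their second example, the variance $\theta$ of centered Gaussian observations is at most $1$ under $\mathrm H_0$. Under $\mathrm H_1$, it follows a shifted Gamma prior on $[1.3,\infty)$. All assumptions hold with $v(\theta)=\sigma_j^2(\theta)=2\theta^2$, and Corollary 3.1 applies as well.

The Cauchy–Schwarz inequality gives $\omega_i(u)=O(\sqrt u)$. With an optimal test and $\alpha_0=\alpha_1=O(\min_j\kappa_j^2)$, the cascade therefore loses a bounded number of samples.

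With other priors, the same model shows that Theorem 5.2 is sharp.

**Theorem 7.1.** *For every $k\ge1$ and $\gamma<\gamma_k$, there are a shift-in-variance model that satisfies Assumptions 1–4 and a sequence of vanishing levels such that $\liminf T_{\mathrm{par}}/T^\star>\gamma$ for all asymptotically optimal components.*

*Proof.* Let each observation have $k$ independent coordinates with laws $\mathcal N(0,\Theta_j)$, and let each $\Theta_j$ be estimated under $\mathrm H_1$. Fix a small $h>0$, and let $p_0=h$ and $s=\max\{2,\sqrt k\}$.

Under $\mathrm H_0$, $\Theta$ is uniform on $[1-h,1]^k$. Under $\mathrm H_1$, it is uniform on $2Y+[0,h]^k$ for a random vector $Y$. With probability $1-k/s^2$, all entries of $Y$ equal $1$. For each $j$, with probability $1/s^2$, entry $j$ equals $1+s$ and the others equal $1$. Thus,
$$\mathbf E_1[Y_j^2]=2+2/s=2\,\mathbf E_1[Y_j].$$

*Upper bound on $T^\star$.* Take $n$ observations and accept $\mathrm H_1$ if the mean of all squared coordinates exceeds $2-h$. Let $\psi(x)=(x-1-\log x)/2$. By the Chernoff bound, this scheme is feasible for
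$$\alpha_0=e^{-nk\psi(2-h)},\qquad\kappa_j=2\,\mathbf E_1[\Theta_j^2]/n,$$
with $\alpha_1$ equal to its probability of a miss. These levels vanish as $n\to\infty$, and $T^\star\le n$.

*Lower bound on $T_{\mathrm{par}}$.* Under $\mathrm H_1$,
$$m_j=n\,\Theta_j\,\mathbf E_1[\Theta_j]/\mathbf E_1[\Theta_j^2]=n\big(Y_j/2+O(h)\big).$$
By Lemma 4.2,
$$\mathbf E_1[\tau_j\mathbf 1_{\{Y_j=1+s\}}]\ge n\Big(\frac{1+s}{2s^2}-O(h)\Big)-o(n).$$

Next, choose $\theta'\in\Lambda_0$ at which the test stops almost surely and $P_{\theta'}(\delta_{\mathrm D}=1)\le\alpha_0$. For $\theta\in[2,2+h]^k$, Wald's identity and the data processing inequality give
$$k\,\psi\Big(\frac{2+h}{1-h}\Big)\,\mathbf E_\theta[\tau_{\mathrm D}]\ge P_\theta(\delta_{\mathrm D}=1)\log\frac1{\alpha_0}-\log2 .$$
Integrating over the prior and using $\alpha_1\to0$ yields
$$\mathbf E_1[\tau_{\mathrm D}\mathbf 1_{\{Y=(1,\dots,1)\}}]\ge n\big(1-k/s^2-O(h)\big)-o(n).$$

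The $k+1$ events for $Y$ are disjoint. Hence,
$$\liminf\frac{T_{\mathrm{par}}}{T^\star}\ge1-\frac k{s^2}+\frac{k(1+s)}{2s^2}-O(h)=\gamma_k-O(h),$$
which exceeds $\gamma$ for small $h$. ∎

MSE constraints under $\mathrm H_0$ can be added at the levels attained by the fixed sample size scheme. The constant $9/8$ is therefore also sharp for the problem with all four constraints.

**Remark 7.1.** For fixed $\alpha_0=\alpha_1=\alpha$, no universal constant exists. Let the variance be uniform on $[1/2,1]$ under $\mathrm H_0$. Under $\mathrm H_1$, where it is to be estimated, let it be uniform on $[K,K+1]$ with probability $\alpha/2$ and uniform on $[2,3]$ otherwise, with $K\ge4$.

A pilot sample of fixed size identifies the interval with error probability at most $\min\{\alpha/2,(K+1)^{-2}\}$. Accept $\mathrm H_1$ only if it indicates $[2,3]$, and then take $n$ more samples. This satisfies (2.2) with an MSE of at most $20/n$, so $T^\star\le20/\kappa+O(1)$ as $\kappa\to0$. Lemma 4.2(b) gives $T_{\mathrm{par}}\ge(1-o(1))\,p_1\alpha^2K^2/(2\kappa)$. The ratio is unbounded in $K$.

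### 7.3. Nested Hypotheses

The last example shows that Assumption 4 cannot be dropped from Theorem 5.1. Let $X_t=(Y_t,Z_t)$ with independent $Y_t\sim\mathcal N(\mu,1)$ and $Z_t\sim\mathrm{Bernoulli}(q)$.

Under $\mathrm H_0$, $q=0$, and $\mu\sim\mathcal N(0,1)$ is to be estimated. Under $\mathrm H_1$, $q$ is uniform on $(0,1)$ and, independently, $\mu$ has density $w$ with respect to $\mathcal N(0,1)$. Here $w=1/2$ on the negative half-line and $w=3/2$ elsewhere. Assumptions 1–3 hold, and $V_t=1/(t+1)$.

Set all levels to $1/(n+1)$. The scheme that accepts $\mathrm H_1$ at the first $Z_t=1$, and otherwise accepts $\mathrm H_0$ at time $n$, is feasible. Hence, $T^\star\le p_0n+o(n)$.

As long as $Z_1=\dots=Z_t=0$, the likelihood ratio is
$$V_t'=\mathbf E_0[w(\mu)\mid\mathcal F_t]/(t+1).$$
Every feasible test thus satisfies $\mathbf E_0[\mathbf 1_{\{\delta=0\}}V'_\tau]\le\alpha_1$. Conversely, every $\tau$ with $\mathbf E_0[V'_\tau]\le\alpha_1$ gives a feasible test, which accepts $\mathrm H_1$ exactly if a one has been observed.

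The process $V'$ has the properties listed at the start of Appendix C, with $\sigma^2=w(\mu)$. In particular, $P(\mathrm H_0\mid\mathcal F_t)$ is eventually zero under $\mathrm H_1$. Lemma 4.2 therefore applies to the testing problem. For every asymptotically optimal test,
$$\tau_{\mathrm D}/n\to\sqrt{w(\mu)}\;\mathbf E_0\big[\sqrt{w(\mu)}\big]\quad\text{in }L^1(P_0).$$
For $\mu>0$, this limit equals $(3+\sqrt3)/4>1$.

However, Lemma 4.2(b) applied to $V$ shows that every feasible policy with $\mathbf E[\tau]\le p_0n+o(n)$ satisfies $\tau/n\to1$ in $L^1(P_0)$. This is incompatible with $\tau\ge\tau_{\mathrm D}$ along any subsequence. Consequently, $\liminf T_{\mathrm{cas}}/T^\star>1$.

## 8. Conclusions

For regular models without nesting, sequential detection and estimation separate as the tolerance levels vanish. An optimal test followed by a recalibrated estimator attains the jointly optimal run-length to first order. Under the conditions stated after Corollary 3.1, it does so up to a bounded number of samples. Without recalibration, the worst-case asymptotic ratio is exactly $9/8$ for one MSE constraint per hypothesis and $\gamma_k$ for $k$ constraints. Joint design can remain essential when the hypotheses are nested or the error probabilities stay fixed.

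## Appendix A. Proof of Lemma 3.1

Fix $i\in I$ and let $A=\{\delta_{\mathrm D}=i\}$. For stopping times $\tau\ge\tau_{\mathrm D}$, put
$$t(\tau)=\mathbf E[\mathbf 1_A(\tau-\tau_{\mathrm D})],\qquad r_j(\tau)=\mathbf E[\mathbf 1_Ag_{j,\tau}],\quad j\in J_i.$$
Let $t_i^\circ$ be the infimum of $t(\tau)$ subject to $r(\tau)\le\kappa$. The continuations after different decisions can be chosen independently, so $T^\circ=\mathbf E[\tau_{\mathrm D}]+\sum_{i\in I}t_i^\circ$.

*Calibration.* Let $\mathcal C=\{C:0\le C_j\le14kn_i/\kappa_j\}$. Suppose that stopping times $\tau^C\ge\tau_{\mathrm D}$ satisfy, for some $\Delta\in[0,n_i]$,
$$t(\tau^C)+C\cdot r(\tau^C)\le t(\tau)+C\cdot r(\tau)+\Delta\quad\text{for all }C\in\mathcal C,\ \tau\ge\tau_{\mathrm D}. \tag{A.1}$$
Let $\hat t$ be the infimum of $t$ over the finite mixtures of these stopping times that satisfy $r\le\kappa$. We claim that $\hat t\le t_i^\circ+\Delta$.

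Take $C_j=8kn_i/\kappa_j$ and $\tau=\tau_{\mathrm D}+2kn_i$. By (2.1), $r_j(\tau)\le\kappa_j/(4k)$, so the right-hand side of (A.1) is at most $5kn_i$. This $\tau^C$ is thus strictly feasible, with $t\le5kn_i$ and $r\le\frac58\kappa$.

The pairs $(t,r)$ of the mixtures form a convex set. By the Lagrange multiplier theorem, there is $C^\star\ge0$ with
$$\hat t=\inf\{t+C^\star\cdot(r-\kappa)\},$$
where the infimum runs over all mixtures. Inserting the strictly feasible point gives $0\le5kn_i-\frac38C^\star\cdot\kappa$, so $C^\star\in\mathcal C$. Inserting $\tau^{C^\star}$ and using (A.1) proves the claim.

*The rule (2.4).* The costs $n+g_n^C$ are non-negative and integrable, and they tend to infinity. For such costs, the first time at which the cost equals the optimal conditional value is finite and optimal (Chow et al., 1971, Chapter 4). Applying this on each event $\{\tau_{\mathrm D}=n\}$ gives (A.1) with $\Delta=0$. Hence, $T_{\mathrm{cas}}=T^\circ$.

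*The rule (2.5).* Let $\tau^C$ now be given by (2.5), and define
$$R=\tau^C+g^C_{\tau^C}-\inf_{n\ge\tau_{\mathrm D}}(n+g_n^C),\qquad U=\sup_n\min\{n,g_n^C\}.$$
It suffices to show $\mathbf E[\mathbf 1_AR]=o(n_i)$ for every choice of $C\in\mathcal C$ along the sequence of levels.

If $\tau^C=\tau_{\mathrm D}$, then $R\le g^C_{\tau_{\mathrm D}}\le U$. Otherwise $\tau^C-1\le U$ and $R\le2\tau^C$. In both cases, $R\le2U+2$.

By (2.1) and the definition of $n_i$, $\mathbf E[g_n^C]\le7k^2n_i^2/n$. The maximal inequality for supermartingales gives
$$P(U>x)\le P\Big(\sup_{n>x}g_n^C>x\Big)\le7k^2n_i^2/x^2 .$$
Thus, $R/n_i$ is uniformly integrable. Since $P(A\setminus\mathrm H_i)\le\alpha_{\max}\to0$, it remains to show that $R/n_i\to0$ holds $P_i$-almost surely.

On almost every path under $\mathrm H_i$, $ng_{j,n}\to\sigma_j^2/p_i>0$. All $g_{j,n}$ are then positive, because a non-negative supermartingale that hits zero stays there. Fix such a path and $\varepsilon\in(0,1/2)$. Put $a^2=\sum_jC_j\sigma_j^2/p_i$, so that $a=O(n_i)$. There are $K,n_0\ge1$, independent of $C$ and $\tau_{\mathrm D}$, with
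$$a^2/K\le(n+1)g_n^C\le Ka^2\quad\text{for }n\ge0,$$
$$(1-\varepsilon)^2a^2\le ng_n^C\le(1+\varepsilon)^2a^2\quad\text{for }n\ge n_0.$$

If $a<2Kn_0$, then $R$ is bounded, since $U\le\sqrt K\,a$.

Otherwise, $g_n^C\ge2a>n$ for $n<n_0$, so the rule does not stop before $n_0$. With $u=\max\{\tau_{\mathrm D},a\}$, it follows that $(1-\varepsilon)u\le\tau^C\le u+\varepsilon a+1$. Therefore,
$$\tau^C+g^C_{\tau^C}\le F(a)+8\varepsilon a+1,\qquad F(a):=\inf_{x\ge\tau_{\mathrm D}}\Big(x+\frac{a^2}x\Big)=u+\frac{a^2}u .$$
The function $F$ is $2$-Lipschitz. For $n\ge\max\{\tau_{\mathrm D},n_0\}$, this gives
$$n+g_n^C\ge F((1-\varepsilon)a)\ge F(a)-2\varepsilon a .$$
For $\tau_{\mathrm D}\le n<n_0$, we have $n+g_n^C\ge2a=F(a)$. Hence, $R\le10\varepsilon a+1$. As $\varepsilon$ is arbitrary, $R/n_i\to0$. ∎

## Appendix B. Proof of Corollary 3.1

Let $z=\lceil\log_3(3M/\alpha_{\min})\rceil$. By Theorem 3.1, it suffices to show that
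$$T_{\mathrm D}(\alpha)\le T_{\mathrm D}(2\alpha)+2b+4b\,\alpha_{\max}z .$$

Run any test with error probabilities at most $2\alpha_i$, and call its decision $d$. Then apply the $b$-sample test to fresh blocks. For each hypothesis $e$, let $S^e$ be the number of votes for $e$ minus the number of other votes. Announce $d$ as soon as $S^d=1$, or announce $e\ne d$ as soon as $S^e=z$, whichever happens first.

Let $\theta\in\Lambda_i$. For $e\ne i$, the walk $S^e$ moves up with probability at most $1/4$. It therefore ever reaches a level $a\ge1$ with probability at most $3^{-a}$. The new error probability under $\mathrm H_i$ is thus at most
$$\tfrac13\cdot2\alpha_i+M3^{-z}\le\alpha_i .$$

The walk $S^i$ has drift at least $1/2$, so it reaches level $a$ after at most $2a$ blocks on average. The expected number of blocks is hence at most $2$ if $d=i$ and at most $2z$ otherwise. The latter case has probability at most $2\alpha_{\max}$. ∎

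## Appendix C. Proof of Lemma 4.2

The proof uses only the following properties.

- $V$ is a non-negative $P_i$-supermartingale with $\sup_nn\mathbf E_i[V_n]<\infty$.
- $nV_n\to\sigma^2>0$ holds $P_i$-almost surely.
- $ng_n\to\mathbf 1_{\mathrm H_i}\sigma^2/p_i$ in $P$-probability.

Only the last one needs an argument, and only outside $\mathrm H_i$. Given $\varepsilon>0$, Assumption 1 provides $b$ and $F\in\mathcal F_b$ with $P_i(F)\le\varepsilon$ and $P(F^c\setminus\mathrm H_i)\le\varepsilon$. By (2.1),
$$\limsup_n\mathbf E[\mathbf 1_F\,ng_n]\le\bar v_i\,\omega_i(\varepsilon).$$
Markov's inequality and $\varepsilon\to0$ give the property.

*(a)* Let $Q_l=\inf_n(n+l)V_n$. Almost surely all $V_n$ are positive, since zero is absorbing. Hence, $Q_l\uparrow\sigma^2$ as $l\to\infty$. Put
$$m'=\mathbf 1_{G\cap\mathrm H_i}\sqrt{Q_l}\;\mathbf E_i[\sigma]/\kappa .$$
Dominated convergence gives $\kappa\,\mathbf E_i[m-m']\to0$. Since $Q_l/(\tau+l)\le V_\tau$,
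$$\mathbf E_i\Big[\frac{m'^2}{\tau+l}\Big]\le\frac{(\mathbf E_i[\sigma])^2}{\kappa^2}\,\mathbf E_i[\mathbf 1_GV_\tau]\le\mathbf E_i[m].$$

*(b)* We may assume $\mathbf E_i[\tau]<\infty$. Take $l=\kappa^{-1/2}$ and $u=\tau+l$. By (a),
$$0\le\mathbf E_i\Big[\frac{(m'-u)^2}u\Big]\le\mathbf E_i[\tau]-\mathbf E_i[m]+o(1/\kappa), \tag{C.1}$$
which is the first claim.

Suppose that $\mathbf E[\tau]\le p_i\mathbf E_i[m]+o(1/\kappa)$. Then both the contribution of the other hypotheses to $\mathbf E[\tau]$ and the right-hand side of (C.1) are $o(1/\kappa)$. Since $\mathbf E_i[u]=O(1/\kappa)$, the Cauchy–Schwarz inequality gives $\mathbf E_i|m'-u|=o(1/\kappa)$. The second claim follows.

*(c)* For $C\ge1$, let $\tau_C=\inf\{n\ge1:Cg_n\le n\}$. Then
$$P(\tau_C>n)\le P(ng_n>n^2/C)=O(C/n^2).$$
Substituting $n=\lfloor x\sqrt C\rfloor$ and applying the reverse Fatou lemma yields
$$\limsup_{C\to\infty}\frac{\mathbf E[\tau_C]}{\sqrt C}\le\int_0^\infty P\big(\mathbf 1_{\mathrm H_i}\sigma/\sqrt{p_i}\ge x\big)\,\mathrm dx=\sqrt{p_i}\;\mathbf E_i[\sigma].$$
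Moreover, $\mathbf E_i[V_{\tau_C}]=\mathbf E[g_{\tau_C}]\le\mathbf E[\tau_C]/C$.

Choose $\sqrt C=(1+\varepsilon)\sqrt{p_i}\,\mathbf E_i[\sigma]/\kappa$. For small $\kappa$, the stopping time $\tau_C$ meets the MSE constraint, and $\mathbf E[\tau_C]\le(1+\varepsilon+o(1))\,\mathbf E[m]$. Letting $\varepsilon\to0$ completes the proof. ∎

## References

Bickel, P. J. and Yahav, J. A. (1968). Asymptotically optimal Bayes and minimax procedures in sequential estimation. *Annals of Mathematical Statistics* 39: 442–456.

Bickel, P. J. and Yahav, J. A. (1969). Some contributions to the asymptotic theory of Bayes solutions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 11: 257–276.

Chow, Y. S., Robbins, H., and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

Hoeffding, W. and Wolfowitz, J. (1958). Distinguishability of sets of distributions. *Annals of Mathematical Statistics* 29: 700–718.

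Holtz, O., Nazarov, F., and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation* 33: 331–363. arXiv:0808.1936.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4: 213–219.

Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics* 16: 856–886.

Lorden, G. (1967). Integrated risk of asymptotically Bayes sequential tests. *Annals of Mathematical Statistics* 38: 1399–1422.

Middleton, D. and Esposito, R. (1968). Simultaneous optimum detection and estimation of signals in noise. *IEEE Transactions on Information Theory* 14: 434–444.

Moustakides, G. V., Jajamovich, G. H., Tajer, A., and Wang, X. (2012). Joint detection and estimation: Optimum tests and applications. *IEEE Transactions on Information Theory* 58: 4215–4229.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

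Reinhard, D., Fauß, M., and Zoubir, A. M. (2018). Bayesian sequential joint detection and estimation. *Sequential Analysis* 37. arXiv:1807.03234.

Reinhard, D., Fauß, M., and Zoubir, A. M. (2022). Bayesian sequential joint detection and estimation under multiple hypotheses. *Sequential Analysis* 41. arXiv:2003.12405.

Reinhard, D., Fauß, M., and Zoubir, A. M. (2024). Asymptotically optimal procedures for sequential joint detection and estimation. *Signal Processing* 219. arXiv:2105.04828.

Reinhard, D. and Zoubir, A. M. (2026). (Sequential) joint detection and estimation: Classic results and new directions. arXiv:2608.26278.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press.

Wald, A. (1947). *Sequential Analysis*. Wiley.

Yılmaz, Y., Li, S., and Wang, X. (2016). Sequential joint detection and estimation: Optimum tests and applications. *IEEE Transactions on Signal Processing* 64. arXiv:1411.1440.
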